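\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\xo}{x^{\circ}}

\title{Test-Time Compute Auctions without Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An auction can make providers of large language models (LLMs) spend the socially optimal amount of test-time compute, if the platform knows the user's task and can measure the value of a response. We study a market in which the platform can do neither. The user privately knows her task and chooses her queries, the providers privately know their models and choose their compute, and all of these may affect both the user's value and the serving provider's cost. Afterwards, each side privately observes an unbiased estimate of its own payoff.
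We consider any such market with finitely many types and actions, risk-neutral participants, and a known prior under which the user's type is independent of the providers' types. We prove that there is a randomized second-price auction, with payments of either sign, whose truthful equilibrium is individually rational, runs no expected deficit, and attains at least half of the optimal welfare. One half is already the limit for trading one good with private values, so hidden actions, interdependent payoffs and the absence of verification cost nothing more in the worst case.
Our auction keeps the providers uncertain about the user, and secrecy is necessary: with $K$ compute levels, mechanisms that disclose all reports and recommendations can be limited to an $O(1/K)$ fraction of the optimal welfare. A constant guarantee also requires feedback from both sides and the ability to fine providers.
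\end{abstract}

\section{Introduction}

When a large language model (LLM) is offered as a service, the provider decides how long the model reasons and the user pays for that decision. \citet{ttc} showed that this arrangement leads providers to spend too much test-time compute, and that a second-price auction on quality and price removes the inefficiency. Their auction rests on three premises. The sample of queries that the user submits is representative of her task, quality has the same known value to every user, and the platform can verify the quality that is delivered. They leave heterogeneous users, and tasks without established quality metrics, as open directions.

Without these premises, the user's incentives matter as much as the provider's. Suppose that one provider answers the queries of two equally likely kinds of user with the same accuracy:
\begin{center}
\begin{tabular}{lcc}
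\toprule
 & Value to the user & Generation cost \\
\midrule
Routine task & \$1 & \$0.25 \\
Hard task & \$2 & \$4 \\
\bottomrule
\end{tabular}
\end{center}
Only the routine task is worth serving. However, any fixed price that the first user accepts also attracts the second, who can submit a routine sample and then send her hard queries. Verifying accuracy does not help, and no mechanism that ignores the realized cost creates positive welfare (Appendix~\ref{app:example}). Billing for compute solves this example, but it restores the provider's incentive to inflate compute. Paying for quality deters inflation, but the user may be the only one who can judge quality, and she would prefer to pay less.

In this work, we ask how much welfare a market can guarantee when all of these problems are present at once and nothing can be verified. Provided that each side observes its own payoff, the answer is exactly one half.

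\paragraph{Our contributions.}
We model a market with one user and $N$ providers, in which both sides have private information and hidden actions that affect values and costs arbitrarily. Types and actions are finite, participants are risk neutral, and the user's type is independent of the providers' types under a known prior.
\begin{enumerate}
\item We introduce a family of second-price auctions in which the winner receives a multiple $\gamma$ of the user's reported value plus a hidden bonus, and the user pays the multiple $1/\gamma$ of the winner's reported cost. If the user is truthful and obedient, each provider's best strategy is to be truthful and obedient too, whatever the other providers do (Proposition~\ref{prop:providers}).
\item We prove that, in every market, some lottery over these auctions has a truthful equilibrium that is individually rational, runs no expected deficit, and attains half of the optimal welfare (Theorem~\ref{thm:main}). The providers' types may be arbitrarily correlated with each other. By a bound of \citet{liu}, the constant cannot be improved.
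\item We prove that secrecy is necessary. With $K$ compute levels, mechanisms that disclose all reports and recommendations before the parties act can be limited to an $O(1/K)$ fraction of the optimal welfare (Theorem~\ref{thm:transparent}).
\item We show that no constant guarantee is possible if either side's feedback is dropped, or if payments to providers must be nonnegative (Propositions~\ref{prop:feedback} and~\ref{prop:fines}).
\end{enumerate}

\paragraph{Further related work.}
Our work builds on the literature on the economics of LLM services. The auction of \citet{ttc} is a scoring auction in the sense of \citet{che}, and \citet{learning} design an auction in which costs and qualities are learned over time. \citet{saig24,saig26} study contracts that pay for evaluated quality, \citet{bbs} study how one provider prices for heterogeneous users, and \citet{overcharge} show that providers can misreport token counts. The auctions and contracts among these works rely on a platform or principal that evaluates the responses.

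The closest results concern two-sided trade with private values. There, full efficiency is incompatible with voluntary participation and budget balance \citep{ms}. \citet{dmsw} obtained the first constant approximation for general independent priors, and \citet{liu} proved that the optimal constant is $1/2$. This was extended to matching markets \citep{bei,lqw}, and by \citet{bcwwx} to multidimensional markets with additive values and costs. Like \citet{bcwwx}, we proceed by bounding every dual solution, and we claim no novelty for that strategy or for the constant. Their theorem allows many competing buyers and is not a special case of ours. In all of these works, however, the allocation is enforceable and each agent's value for it depends only on their own type. We drop both assumptions. This changes the problem: under those assumptions it is harmless to disclose the reports after they are submitted, whereas here disclosure can destroy almost all welfare.

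Finally, we draw on mechanism design with interdependent values and moral hazard. The example above is a market for lemons \citep{akerlof}. The idea of collecting payoff reports that affect only other agents' payments is due to \citet{mezzetti}, who uses it to implement efficient decisions. With voluntary participation this may require a subsidy, and we determine how much welfare is possible without one. Our platform is a budget breaker in the sense of \citet{holmstrom}. Secret recommendations are used to sustain effort by \citet{ro} and \citet{rahman}, and we describe disclosure through posterior beliefs as in \citet{kg}. Dual multipliers of incentive constraints are read as a Markov chain by \citet{myerson97} and as a flow by \citet{cdw}.

\section{A Game-Theoretic Model of Unverifiable Test-Time Compute}\label{sec:model}

A user has a private type $b\in B$, which describes her task and how she values responses. It is drawn from a prior $\pi$ with $\pi(b)>0$ for all $b$. Each provider $i\in[N]$ has a private type $s_i\in S_i$, which describes its model and its costs. The profile $s=(s_1,\dots,s_N)$ has an arbitrary joint prior and is independent of $b$. Both priors are known.

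At most one provider serves the user. That provider takes a hidden action $\theta\in\Theta$, such as a level of test-time compute or an adaptive policy for spending it. The user takes a hidden action $\eta\in H$, such as a choice of queries. The sets $B$, $S_i$, $\Theta$ and $H$ are finite. If provider $i$ serves the user, then her expected value, net of any effort of her own, and the provider's expected cost are
\[
q_i(b,\eta,s_i,\theta)\in\RR \qquad\text{and}\qquad c_i(b,\eta,s_i,\theta)\in\RR .
\]
These functions are arbitrary. After the service, the user privately observes a random variable $\hat q$ with mean $q_i$, and the provider privately observes a random variable $\hat c$ with mean $c_i$. The joint law of $(\hat q,\hat c)$ depends only on $(i,b,\eta,s_i,\theta)$. If nobody serves, value and cost are zero. Utilities are linear in money.

The social welfare $W$ is the expected value minus the expected cost. Our benchmark is a planner who sees all types and dictates all actions:
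\begin{equation}\label{eq:opt}
W^*=\EE\big[W^*(b,s)\big],\qquad
W^*(b,s)=\max\Big\{0,\ \max_{i,\theta,\eta}\big(q_i(b,\eta,s_i,\theta)-c_i(b,\eta,s_i,\theta)\big)\Big\}.
\end{equation}
The setting of \citet{ttc} corresponds to a user with one type and one action.

The platform decides who serves the user, exchanges messages and moves money. It observes nothing else. Following the revelation principle \citep{myerson82}, a \emph{mechanism} has four stages:
\begin{enumerate}
\item The user and the providers report their types in confidence.
\item The platform selects at most one provider. It sends private messages, which include recommended actions, to that provider and to the user.
\item The two parties act, and then report $\hat q$ and $\hat c$, respectively.
\item The platform sets payments based on all reports and on its own randomness.
\end{enumerate}
A mechanism is \emph{feasible} if it has three properties. First, reporting truthfully and following the recommendations is a Bayesian equilibrium, so no participant gains from any combination of misreporting and disobedience. Second, every type of every participant has nonnegative expected utility. Third, the platform's expected profit is nonnegative. The welfare of a feasible mechanism refers to this equilibrium.

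\section{Limits on the Social Welfare of Feasible Mechanisms}\label{sec:limits}

In this section, we identify what a good mechanism can hope for and which instruments it needs. The proofs are in Appendix~\ref{app:proofs}.

Our model contains the classical bilateral trade problem, in which $N=1$, there are no hidden actions, $\hat q=b$ and $\hat c=s_1$. There, the third stage reveals nothing, and a feasible mechanism is a Bayesian incentive compatible, interim individually rational mechanism with no expected deficit. The following bound therefore applies.

\begin{theorem}[\citealp{liu}, Theorems 1.1 and 3.5]\label{thm:half-upper}
For every $\varepsilon>0$, there is a bilateral trade problem with independent, finitely supported priors and $W^*>0$ in which every feasible mechanism has welfare at most $(1/2+\varepsilon)W^*$.
\end{theorem}

In general, a mechanism must listen to both sides after the service.

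\begin{proposition}\label{prop:feedback}
There is a market with $W^*>0$ in which every feasible mechanism that ignores the report of $\hat c$ has welfare at most $0$. There is also such a market for mechanisms that ignore the report of $\hat q$.
\end{proposition}

Listening is not enough. Call a mechanism \emph{transparent} if, in the second stage, it tells the user and the selected provider all reported types and both recommendations. In bilateral trade, transparency is free, because no decisions remain once the reports are in. With hidden compute, it is not.

\begin{theorem}\label{thm:transparent}
For every $n\ge 2$, there is a market with one provider, $n+2$ compute levels, no hidden action for the user and $W^*>0$, in which every feasible transparent mechanism has welfare at most $7W^*/(n+1)$.
\end{theorem}

In this market, a provider who knows whom it is serving works hard only if it is paid almost the full reported value, which leaves it nearly the whole surplus as an information rent. The user earns a rent of the same size, and the platform cannot pay both.

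Lastly, the platform must be able to charge providers, as it can in the auction with quality verification of \citet{ttc}.

\begin{proposition}\label{prop:fines}
For every $N\ge 8$, there is a market with $N$ providers and $W^*>0$ in which every feasible mechanism whose payments to providers are always nonnegative has welfare at most $30\,W^*/N$.
\end{proposition}

\section{An Auction Mechanism without Verification}\label{sec:auction}

We now construct a mechanism that matches Theorem~\ref{thm:half-upper} in every market. The platform runs a second-price auction, but it draws both the description of the user and the scoring rule from a lottery that depends on the user's report.

A \emph{service} is a tuple $\omega=(i,s_i,\theta,\eta)$, made up of a provider, its type, its action, and the action it requests from the user. A \emph{state} is a pair $x=(b,\delta)$, where the \emph{plan} $\delta:H\to H$ translates the requested action into the action recommended to the user. Let $X$ be the finite set of states, and write
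\[
q(x,\omega)=q_i(b,\delta(\eta),s_i,\theta),\qquad c(x,\omega)=c_i(b,\delta(\eta),s_i,\theta).
\]
The symbol $\emptyset$ denotes no service, with $q=c=0$. If the user has no hidden action, a state is just a type.

A \emph{tender} $k=(\mu,\xo,\gamma,r,\omega(\cdot))$ consists of a belief $\mu$ over states, a target state $\xo$ with $\mu(\xo)>0$, a rate $\gamma\neq0$, a reserve $r\ge0$, and a selection rule $\omega(\cdot)$. It assigns to each service the score
\begin{equation}\label{eq:score}
S(\omega)=(1-\gamma)\,q(\xo,\omega)+\sum_{x\in X}\mu(x)\big(\gamma\,q(x,\omega)-c(x,\omega)\big).
\end{equation}
For every profile $s$, the rule $\omega(s)$ must maximize $S(\omega)-r\one\{\omega\ne\emptyset\}$ among $\emptyset$ and the services available under $s$. Its only freedom is thus in breaking ties. The \emph{bid} of a provider is the highest score among the services of its reported type.

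A \emph{tender auction} is given by fees $F(b)\in\RR$ and finitely many tenders $k$ with weights $w_k>0$ such that
\begin{equation}\label{eq:mass}
\sum_k w_k\sum_\delta\mu_k(b,\delta)\le\pi(b)\qquad\text{for all } b\in B .
\end{equation}
It proceeds as follows.
\begin{enumerate}
\item The user reports $b$ and pays $F(b)$. The platform draws a tender $k$ and a plan $\delta$ with probability $w_k\mu_k(b,\delta)/\pi(b)$. With the remaining probability, the user is not served.
\item The platform announces $k$ to the providers and keeps $x=(b,\delta)$ secret. The providers report their types. If $\omega(s)=(i,s_i,\theta,\eta)$, the platform recommends $\theta$ to provider $i$ and $\delta(\eta)$ to the user.
\item After the service, the user reports $\hat q$ and the provider reports $\hat c$.
\item Let $z_i$ be the larger of $r$ and the highest bid of the other providers. Then
\begin{equation}\label{eq:payments}
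\text{provider } i \text{ receives }\ \Big(\gamma+(1-\gamma)\frac{\one\{x=\xo\}}{\mu(\xo)}\Big)\hat q-z_i,
\qquad\text{and the user pays }\ \frac{\hat c}{\gamma}+r .
\end{equation}
\end{enumerate}

Neither report in the third stage affects the payment of its sender. The two rates are reciprocal, so a change in the user's behavior affects the provider through $\gamma q-c$ and affects the user through $(\gamma q-c)/\gamma$. The rate $\gamma$ may be negative. When $\gamma=1$, $r=0$ and $\mu$ is a point mass, the provider faces the auction of \citet{ttc}, with the user acting as the verifier.

\begin{proposition}\label{prop:providers}
Suppose that the user is truthful and obedient in a tender auction. Then, for every announced tender and whatever the other providers report, it is optimal for each provider to be truthful and obedient, and doing so gives it nonnegative expected utility.
\end{proposition}

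In particular, a provider needs no beliefs about its competitors. The difficulty is to choose the lottery so that the user is truthful and obedient, the platform breaks even, and welfare remains high. Our main result is that this can always be done.

\begin{theorem}\label{thm:main}
Every market as defined in Section~\ref{sec:model} admits a feasible tender auction with welfare at least $W^*/2$.
\end{theorem}

The proof is by contradiction. If no such auction exists, a separating hyperplane assigns a weight to each deviation of the user. These weights define a continuous-time Markov chain on states, and we use its law $\mu_\tau$ at time $\tau$, started from $\xo$, as the belief of a tender.

Because the rates in Eq.~\ref{eq:payments} are reciprocal, the Lagrangian of this tender is a first-order differential expression in the expected winning score, viewed as a function of $(\tau,\gamma)$. We integrate it along two paths, one with $\gamma<0$ and one with $\gamma$ positive and close to zero. The terms at their far ends nearly cancel, and what remains is nearly the optimal welfare at $\xo$. The tenders on these paths use each user type with less than twice its prior probability, which gives the factor of two. A bound on return probabilities, uniform over all chains, keeps these tenders in a compact set. This is why incentive compatibility holds exactly.

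Theorem~\ref{thm:main} lets the platform lose money on some realizations. This risk can be passed on to other users.

\begin{corollary}\label{cor:bb}
Suppose that two users with independent types are served in separate markets, and that each provider's costs add across the markets. Then the guarantees of Theorem~\ref{thm:main} can be met in both markets with payments that sum to zero in every realization.
\end{corollary}

\section{Discussion and Limitations}

\paragraph{Model.}
We assume that one provider serves each user, that users do not compete for capacity, and that the user's type is independent of the providers' types. We also assume that users can assess their own payoff without bias. This does not cover errors that a user is systematically unable to detect.

\paragraph{Incentives.}
Our guarantee concerns the truthful equilibrium, and other equilibria may be worse. As in \citet{mezzetti}, each party is indifferent about its report of $\hat q$ or $\hat c$, so honesty at that stage is only weakly optimal. If the platform can estimate either quantity without bias, it can use its estimate in place of the report. The mechanism is not robust to collusion between the user and the winning provider.

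\paragraph{Practical considerations.}
Theorem~\ref{thm:main} is an existence result. The lottery depends on the priors, and we do not claim that it can be computed efficiently. Moreover, the factors $1/\gamma$ and $1/\mu(\xo)$ in our proof can be very large. Proposition~\ref{prop:fines} shows that some exposure to fines is unavoidable, but we do not know the best guarantee for a given bound on payments.

\section{Conclusions}

We have shown that a market for test-time compute does not need a verifier to be approximately efficient. In finite markets with a known prior and independence between the two sides, private observation of one's own payoff suffices to attain half of the optimal welfare, and no larger fraction can be guaranteed. In exchange, the platform must collect feedback from both sides, be able to fine providers, and keep some of what it learns secret.

\appendix

\section{Additional Details for the Introductory Example}\label{app:example}

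The provider has one type, and there are no hidden actions. The user's two equally likely types have $(q,c)=(1,\tfrac14)$ and $(q,c)=(2,4)$, and $\hat q=q$. Hence $W^*=3/8$.

Consider a feasible mechanism that ignores the report of $\hat c$. Let $\rho_1,\rho_2$ be the probabilities that the two types are served, and let $p_1,p_2$ be their expected payments. Each type can send exactly the messages of the other, so
\[
\rho_1-p_1\ge\rho_2-p_2\qquad\text{and}\qquad 2\rho_2-p_2\ge2\rho_1-p_1 .
\]
Adding these gives $\rho_2\ge\rho_1$. Therefore $W=\tfrac12(\tfrac34\rho_1-2\rho_2)\le0$. Observing the accuracy would not change the argument, because it is the same for both types.

\section{Deferred Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:feedback}}

Appendix~\ref{app:example} proves the first claim. For the second, take a user with one type and one action, and a provider with one type and two actions, which give $(q,c)=(0,0)$ and $(q,c)=(2,1)$. Let $\hat c=c$. Then $W^*=1$. If the report of $\hat q$ is ignored, a provider who is told to take the second action can take the first, report a cost of $1$, and receive the same payment. A feasible mechanism thus recommends the second action with probability zero, and $W=0$. \qed

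\subsection{Proof of Theorem~\ref{thm:transparent}}

The user's type $m$ and the provider's type $j$ are independent and identically distributed on $\{1,\dots,n\}$. Each value $l<n$ has probability $2^{-l}$, and the value $n$ has probability $2^{-(n-1)}$. Thus
\begin{equation}\label{eq:tails}
\Pr[j>l]=\Pr[j=l]\ \text{ for } l<n,\qquad \EE[2^j]=n+1,\qquad \EE\big[2^j\one\{j=n\}\big]=2 ,
\end{equation}
and likewise for $m$. Let $\Theta=\{0,\dots,n+1\}$ and $e_\theta=2^n(2^\theta-1)$, and set
\[
c=2^je_\theta,\qquad q=2^j(e_\theta+2^m\theta).
\]
Let $\hat c=c$. Let $\hat q\in\{0,Z\}$ have mean $q$, where $Z$ is a constant larger than every value of $q$. The surplus of a service is $2^{j+m}\theta$, so $W^*=(n+1)^3$.

Fix a feasible transparent mechanism, and write $\theta=0$ when nobody serves. By Eq.~\ref{eq:tails}, each of the events $j=n$ and $m=n$ contributes at most $2(n+1)^2$ to its welfare $W$.

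\paragraph{The user's rent.}
A user of type $m+1$ can report $m$. She then learns $j$ and $\theta$, so she can draw a fake $\hat q$ from the law that type $m$ would observe. Her payment has the same law as that of type $m$, and her value is higher by $2^{j+m}\theta$. Her interim utility therefore satisfies $U(m+1)\ge U(m)+\EE[2^{j+m}\theta\mid m]$. Since $U(1)\ge0$, summing and using Eq.~\ref{eq:tails} gives
\[
\EE[U]\ge\EE\big[2^{j+m}\theta\,\one\{m<n\}\big]\ge W-2(n+1)^2 .
\]

\paragraph{The provider's rent.}
Condition on everything the selected provider knows when it acts, which includes $m$. Fix its cost report at the value it sends in equilibrium. Since $\hat q$ is binary, its expected payment is an affine function $\alpha+\beta q$ of the expected value $q$ that it actually delivers. Let $V=\beta q-c$, evaluated at its true type and the recommended action $\theta$, and let $V=0$ if it is not selected. We claim that
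\begin{equation}\label{eq:V}
V\ge2^{j+m}(\theta-3).
\end{equation}
This is clear if $\theta=0$. Otherwise, let $D=e_\theta-e_{\theta-1}=2^{n+\theta-1}$. The provider does not prefer $\theta-1$, so $\beta(D+2^m)\ge D$, and hence $1-\beta\le2^m/D$. Since $e_\theta\le2D$ and $2^m\theta\le D$,
\[
V=2^j\big(2^m\theta-(1-\beta)(e_\theta+2^m\theta)\big)\ge2^{j+m}(\theta-3).
\]

A provider of type $j+1$ can report $j$, follow the recommendation, and send the cost report of type $j$. This doubles both $q$ and $c$, so it earns $V$ more than type $j$ does. Its interim utility therefore satisfies $R(j+1)\ge R(j)+\EE[V\mid j]$, with $R(1)\ge0$. By Eqs.~\ref{eq:tails} and~\ref{eq:V},
\[
\EE[R]\ge\EE\big[V\one\{j<n\}\big]\ge W-2(n+1)^2-3(n+1)^2 .
\]

The platform runs no expected deficit, so $\EE[U]+\EE[R]\le W$. Combining the two bounds yields $W\le7(n+1)^2=7W^*/(n+1)$. \qed

\subsection{Proof of Proposition~\ref{prop:fines}}

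The user has one type, and there are no hidden actions. Each provider is independently \emph{good} with probability $1/N$ and \emph{bad} otherwise. A good provider has $\hat c=1/2$ and yields $\hat q=1$. A bad provider has $\hat c=0$, and yields $\hat q=1$ with probability $8/N$ and $\hat q=0$ otherwise. Thus $W^*\ge(1-1/e)/2$.

Conditional on provider $i$ being good, let $\rho_i$ be the probability that it serves and let $p_i$ be its expected payment. Individual rationality gives $p_i\ge\rho_i/2$. A bad provider can send the messages of a good one. Because payments are nonnegative, it then receives at least $8p_i/N$ in expectation, at no cost. Hence both types of provider $i$ receive at least $8p_i/N$ in equilibrium.

Let $\rho=\sum_i\rho_i/N$ be the probability that a good provider serves. The providers receive at least $\sum_i 8p_i/N\ge4\rho$ in total. By the user's individual rationality and the absence of a deficit, they receive at most her expected value, which is at most $\rho+8/N$. So $\rho\le8/(3N)$, and
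\[
W\le\frac{\rho}{2}+\frac8N\le\frac{28}{3N}\le\frac{30\,W^*}{N}. \qedhere
\]
\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:providers}}

If the user is truthful, the pair $(k,x)$ has probability $w_k\mu_k(x)$ and is independent of $s$. Conditional on the tender and on the providers' types and reports, the state therefore has law $\mu$.

Suppose that provider $i$ is selected. Let $\omega'$ be the service made up of its true type, the action it actually takes, and the action requested from the user. By Eqs.~\ref{eq:score} and~\ref{eq:payments}, its expected utility is $S(\omega')-z_i$, whatever cost it reports. The threshold $z_i$ does not depend on its own report. If $S_i^*$ denotes its truthful bid, no strategy thus earns more than $\max\{0,S_i^*-z_i\}$.

A truthful provider is selected if $S_i^*>z_i$ and is not selected if $S_i^*<z_i$. When it is selected, it is recommended a service with score $S_i^*$. Truthfulness and obedience therefore earn exactly $\max\{0,S_i^*-z_i\}$. \qed

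\subsection{Proof of Theorem~\ref{thm:main}}

We first prove a lemma on return probabilities, using the density argument of \citet{schnirelmann}. Its point is that the bound does not depend on the transition rates.

\begin{lemma}\label{lem:return}
Let $T\ge1$ be an integer and $h=1/T$. Consider a continuous-time Markov chain on a finite set, with transition matrices $P_\tau$. Suppose that, from some initial distribution, the expected fraction of the interval $[0,h]$ spent in state $x$ is at least $h$. Then
\[
P_\tau(x,x)\ge m_T:=(4T)^{-8T^3}\qquad\text{for all }\tau\in[0,T].
\]
\end{lemma}

\begin{proof}
The function $p(\tau)=P_\tau(x,x)$ is continuous, with $p(0)=1$ and $p(\tau+\tau')\ge p(\tau)p(\tau')$. Let $J(\tau)=\int_0^\tau p$. By the strong Markov property at the first visit to $x$, the expected time spent in $x$ during any interval of length $\tau$ is at most $J(\tau)$, from any initial distribution. Hence $J(h)\ge h^2$, and $J$ is subadditive and nondecreasing. For $0<\tau\le h$ we have $J(h)\le\lceil h/\tau\rceil J(\tau)\le(2h/\tau)J(\tau)$, so $J(\tau)\ge\tau h/2$.

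Let $d=h/4$ and $E_n=\{\tau\in[0,h]:p(\tau)\ge d^n\}$. These sets are closed, contain $0$, and increase with $n$. Moreover, $(E_n+E_1)\cap[0,h]\subseteq E_{n+1}$. Write $|\cdot|$ for Lebesgue measure. From $2d\tau\le J(\tau)\le|E_1\cap[0,\tau]|+d\tau$ we get $|E_1\cap[0,\tau]|\ge d\tau$ for all $\tau\le h$.

We claim that $|[0,\tau]\setminus E_n|\le(1-d)^n\tau$ for all $\tau\le h$. We have just shown this for $n=1$. For the inductive step, note that $[0,\tau]\setminus E_n$ is a countable disjoint union of intervals whose left endpoints lie in $E_n$. If such an interval has left endpoint $y$ and length $l$, then $y+(E_1\cap[0,l])\subseteq E_{n+1}$ covers at least a fraction $d$ of it. This proves the claim.

For $n=4T$ we have $(1-d)^n<1/2$. So, for $0<\tau\le h$, the set $E_n\cap[0,\tau]$ meets its reflection about $\tau/2$. Thus $\tau$ is a sum of two elements of $E_n$, and $p(\tau)\ge d^{8T}$. Finally, every $\tau\le T$ is a sum of $T^2$ numbers in $[0,h]$.
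\end{proof}

We now prove the theorem. If $W^*=0$, we serve nobody, so assume that $W^*>0$. We treat distributions on $X$ as row vectors and functions on $X$ as column vectors, and we write $\mathbf e_x$ for the point mass at $x$. Let $\pi_{\min}=\min_b\pi(b)$, let $\bar q$ be the largest value of $|q|$, and let $M>0$ be the largest value of $W^*(b,s)$ on the support of the prior. Define
\[
G(x)=\EE_s\Big[\max_{\omega}\big(q(x,\omega)-c(x,\omega)\big)\Big],
\]
where $\omega$ ranges over $\emptyset$ and the services available under $s$. Then $0\le G\le M$ and $\sum_b\pi(b)G(b,\id)=W^*$. We also fix the constants
\[
r_0=\frac{2M}{3},\qquad p_0=\frac M3\Pr\big[W^*(b,s)>r_0\big]>0,\qquad a_0=\frac{p_0}{p_0+W^*/2}.
\]

Let $T$ be a large integer, to be chosen at the end as a function of the market alone, and let $h=1/T$. Let $\mathcal K$ be the set of tenders with
\[
e^{-2T}\le|\gamma|\le T,\qquad \mu(\xo)\ge m_T,\qquad r\in\{0,r_0\}.
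\]
There are finitely many maps from profiles to services, and the requirement that such a map maximize the score is a closed condition. Hence $\mathcal K$ is compact.

\paragraph{Step 1: The constraints.}
For a tender $k$, define
\[
Q_k(x)=\EE_s\big[q(x,\omega(s))\big],\qquad C_k(x)=\EE_s\big[c(x,\omega(s))\big],\qquad \rho_k=\Pr[\omega(s)\neq\emptyset].
\]
We omit the index $k$ when it is clear. By Proposition~\ref{prop:providers}, it remains to consider the user and the platform when the providers are truthful and obedient.

If the user behaves as state $x$ under tender $k$, her expected utility before the fee is $Q(x)-C(x)/\gamma-r\rho$. Her report of $\hat q$ does not affect her utility. A pure deviation is therefore a triple $(b',b,\varphi)$, meaning that she has type $b'$, reports $b$, and applies $\varphi:H\to H$ to the recommended action.

Let $U(b)$ be the expected utility of a truthful and obedient user of type $b$. By choosing the fees, we can make $U$ any vector. The deviation $(b',b,\varphi)$ earns $U(b)+\Delta_w(b',b,\varphi)$, where
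\[
\Delta_w(b',b,\varphi)=\frac1{\pi(b)}\sum_kw_k\sum_\delta\mu_k(b,\delta)\big(Y_k(b',\varphi\circ\delta)-Y_k(b,\delta)\big),
\qquad Y_k=Q_k-\frac{C_k}{\gamma_k}.
\]

The user's expected total payment is $\sum_kw_k\mu_kQ_k-\pi U$. Since $z_i\ge r$, the expected payment to the providers under a tender is at most $\gamma\mu Q+(1-\gamma)Q(\xo)-r\rho$. The platform's expected profit is thus at least $\Pi(w)-\pi U$, and the welfare is $W(w)$, where
\[
\Pi(w)=\sum_kw_k\Big((1-\gamma_k)\big(\mu_kQ_k-Q_k(\xo_k)\big)+r_k\rho_k\Big),\qquad
W(w)=\sum_kw_k\,\mu_k(Q_k-C_k).
\]
It suffices to find weights $w$ satisfying Eq.~\ref{eq:mass} and a vector $U\ge0$ such that
\begin{equation}\label{eq:system}
W(w)\ge\frac{W^*}{2},\qquad \Pi(w)\ge\pi U,\qquad -\Delta_w(b',b,\varphi)\ge U(b)-U(b')\ \ \text{for all }(b',b,\varphi).
\end{equation}

Call a Borel measure $w$ on $\mathcal K$ \emph{admissible} if it satisfies Eq.~\ref{eq:mass}, with sums over $k$ replaced by integrals. Such a measure has total mass at most $1$, and all the integrands above are continuous. Hence the vectors $(W(w)-W^*/2,\ \Pi(w),\ -\Delta_w)$ of admissible measures form a compact convex set. By Carath\'eodory's theorem, applied jointly to these quantities and the left-hand sides of Eq.~\ref{eq:mass}, each such vector comes from a finitely supported admissible measure.

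\paragraph{Step 2: A separating hyperplane and its Markov chain.}
Suppose that Eq.~\ref{eq:system} has no solution. Then this compact convex set is disjoint from the closed polyhedral cone
\[
\big\{(y,y',y''):\ \text{for some }U\ge0,\ \ y\ge0,\ \ y'\ge\pi U,\ \ y''(b',b,\varphi)\ge U(b)-U(b')\ \text{ for all }(b',b,\varphi)\big\}.
\]
So there is a linear functional $(a,\kappa,\lambda)$ that is nonnegative on the cone and negative on the compact set. Nonnegativity on the cone means that $a,\kappa,\lambda\ge0$ and
\begin{equation}\label{eq:flow}
\kappa\,\pi U+\sum_{b',b,\varphi}\lambda(b',b,\varphi)\big(U(b)-U(b')\big)\ge0\qquad\text{for all }U\ge0 .
\end{equation}
Negativity at $w=0$ gives $a>0$. We normalize so that $a+\kappa=1$.

Consider the Markov chain on $X$ with generator
\[
(Af)(b,\delta)=\sum_{b',\varphi}\frac{\lambda(b',b,\varphi)}{\pi(b)}\big(f(b',\varphi\circ\delta)-f(b,\delta)\big),
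\]
and let $P_\tau=e^{\tau A}$. Its type component is itself a Markov chain, with some generator $\bar A$, and Eq.~\ref{eq:flow} says that $\pi\bar A\le\kappa\pi$ entrywise. The derivative of $e^{-\kappa\tau}\pi e^{\tau\bar A}$ is $e^{-\kappa\tau}(\pi\bar A-\kappa\pi)e^{\tau\bar A}\le0$, so
\begin{equation}\label{eq:growth}
\pi e^{\tau\bar A}\le e^{\kappa\tau}\pi\qquad\text{for all }\tau\ge0 .
\end{equation}

We have $\sum\lambda\,\Delta_w=\int\mu_kAY_k\,dw(k)$. Negativity on the compact set therefore reads
\begin{equation}\label{eq:dual}
\int\ell(k)\,dw(k)<\frac{aW^*}{2}\qquad\text{for every admissible }w,
\end{equation}
where
\begin{equation}\label{eq:ell}
\ell(k)=a\,\mu(Q-C)+\kappa\Big((1-\gamma)\big(\mu Q-Q(\xo)\big)+r\rho\Big)-\mu A\Big(Q-\frac C\gamma\Big).
\end{equation}
We will construct an admissible measure that violates Eq.~\ref{eq:dual}.

\paragraph{Step 3: The multiplier $a$ exceeds $a_0$.}
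For each $b$, put weight $\pi(b)$ on a tender with $\xo=(b,\id)$, $\mu=\mathbf e_{\xo}$, $\gamma=1$ and $r=r_0$. This measure $w$ is admissible, and $W(w)\ge0$.

With zero fees, $U(b)=\EE_s[\max\{0,W^*(b,s)-r_0\}]$. Under any deviation, a user of type $b'$ who is served receives the surplus of some service minus $r_0$, so she earns at most $U(b')$. Thus $-\Delta_w(b',b,\varphi)\ge U(b)-U(b')$, and Eq.~\ref{eq:flow} gives $-\sum\lambda\,\Delta_w\ge-\kappa\,\pi U$. Hence
\[
\int\ell\,dw\ge\kappa\big(\Pi(w)-\pi U\big)=\kappa\,\EE\big[(2r_0-W^*(b,s))\one\{\text{served}\}\big]\ge\kappa p_0 .
\]
By Eq.~\ref{eq:dual}, $(1-a)p_0<aW^*/2$, that is, $a>a_0$.

\paragraph{Step 4: Choosing the targets.}
For a state $x$, consider a tender with $\xo=x$, $\mu=\mathbf e_x$, $\gamma=1$ and $r=0$. It has $Q-C\le G$ everywhere, with equality at $x$. Hence $\ell\ge aG(x)-(AG)(x)\ge-(AG)(x)$. Putting weight $\pi_{\min}$ on this tender alone is admissible, so Eq.~\ref{eq:dual} implies
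\[
AG\ge-W^*/\pi_{\min}\qquad\text{at every state.}
\]

Start the chain at $(b,\id)$ with $b\sim\pi$, and let $\nu$ be its law at a uniformly random time in $[0,h]$. The last inequality gives $\nu G\ge W^*-hW^*/\pi_{\min}$. Let $X^{\circ}=\{x:\nu(x)\ge h\}$. Then
\begin{equation}\label{eq:targets}
\sum_{x\in X^{\circ}}\nu(x)G(x)\ge W^*-h\Big(\frac{W^*}{\pi_{\min}}+|X|M\Big).
\end{equation}
By Lemma~\ref{lem:return}, $P_\tau(x,x)\ge m_T$ for all $x\in X^{\circ}$ and $\tau\in[0,T]$. By Eq.~\ref{eq:growth},
\begin{equation}\label{eq:marginal}
\sum_\delta(\nu P_\tau)(b,\delta)\le e^{\kappa(\tau+h)}\pi(b)\qquad\text{for all }b\text{ and all }\tau\ge0 .
\end{equation}

\paragraph{Step 5: Two paths of tenders.}
Fix $\xo\in X^{\circ}$ and let $\mu_\tau=\mathbf e_{\xo}P_\tau$, so that $\frac{d}{d\tau}\mu_\tau=\mu_\tau A$. Let $k(\tau,\gamma)$ be the tender with belief $\mu_\tau$, target $\xo$, rate $\gamma$ and reserve $0$, with ties broken in a fixed order. It belongs to $\mathcal K$ whenever $\tau\le T$ and $e^{-2T}\le|\gamma|\le T$. Its expected winning score is
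\begin{equation}\label{eq:g}
g(\tau,\gamma)=\max_{\omega(\cdot)}\Big\{(1-\gamma)Q(\xo)+\mu_\tau(\gamma Q-C)\Big\},
\end{equation}
where $Q$ and $C$ depend on the map $\omega(\cdot)$ from profiles to available services or $\emptyset$. Directly from this formula,
\begin{equation}\label{eq:gfacts}
g\ge0,\qquad g(0,\gamma)=G(\xo),\qquad |g(\tau,\gamma)-g(\tau,\gamma')|\le2\bar q\,|\gamma-\gamma'| .
\end{equation}

For the selection rule of $k(\tau,\gamma)$, let
\[
D_\gamma=\mu_\tau Q-Q(\xo)\qquad\text{and}\qquad D_\tau=\mu_\tau A(\gamma Q-C).
\]
These are the partial derivatives of the expression in braces in Eq.~\ref{eq:g}, with the rule held fixed. Since $\mu_\tau(Q-C)=g+(1-\gamma)D_\gamma$ and $a+\kappa=1$, Eq.~\ref{eq:ell} becomes
\begin{equation}\label{eq:pde}
\ell\big(k(\tau,\gamma)\big)=a\,g+(1-\gamma)D_\gamma-\frac{D_\tau}{\gamma}.
\end{equation}

Along any smooth path $\gamma(\tau)$, the function $g(\tau,\gamma(\tau))$ is a maximum of finitely many smooth functions. It is therefore Lipschitz on $[0,T]$. At almost every $\tau$, its derivative equals that of each function attaining the maximum, namely $D_\tau+\gamma'(\tau)D_\gamma$.

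\emph{The first path.} Let
\[
\gamma_1(\tau)=-\frac1{e^{\tau+h}-1},\qquad g_1(\tau)=g(\tau,\gamma_1(\tau)),\qquad y(\tau)=\big(1-e^{-(\tau+h)}\big)^a .
\]
On $[0,T]$ we have $e^{-2T}\le|\gamma_1|\le T$ and $\gamma_1'=-\gamma_1(1-\gamma_1)$. Hence Eq.~\ref{eq:pde} gives $\ell=ag_1-g_1'/\gamma_1$ almost everywhere. Since $y'>0$ and $-y'/\gamma_1=ay$, we get $y'\ell=a\,(yg_1)'$. Therefore
\begin{equation}\label{eq:path1}
\int_0^Ty'(\tau)\,\ell\big(k(\tau,\gamma_1(\tau))\big)\,d\tau=a\Big(y(T)\,g_1(T)-y(0)\,G(\xo)\Big).
\end{equation}

\emph{The second path.} Let $\gamma_2=e^{-2T}$ be constant, and let $g_2(\tau)=g(\tau,\gamma_2)$. Since $g_2\ge0$ and $|D_\gamma|\le2\bar q$, Eq.~\ref{eq:pde} gives $\ell\ge-2\bar q-g_2'/\gamma_2$ almost everywhere. Therefore
\begin{equation}\label{eq:path2}
\int_0^Ta\,y(T)\gamma_2\;\ell\big(k(\tau,\gamma_2)\big)\,d\tau\ge a\,y(T)\Big(G(\xo)-g_2(T)-2\bar q\,T\gamma_2\Big).
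\end{equation}

Let $w^{\xo}$ be the measure on $\mathcal K$ with density $y'(\tau)$ along the first path and density $a\,y(T)\gamma_2$ along the second. We have $1-e^{-T}\le y(T)\le1$ and $|\gamma_1(T)|\le2e^{-T}$, and Step~3 gives $y(0)\le h^{a_0}$. Adding Eqs.~\ref{eq:path1} and~\ref{eq:path2} and using Eq.~\ref{eq:gfacts}, we obtain
\begin{equation}\label{eq:value}
\int\ell\,dw^{\xo}\ge a\big(G(\xo)-\varepsilon_T\big),\qquad
\varepsilon_T=M\big(e^{-T}+h^{a_0}\big)+2\bar q\,\big(2e^{-T}+(T+1)e^{-2T}\big).
\end{equation}

\paragraph{Step 6: The factor of two.}
Let $\tilde w=\sum_{\xo\in X^{\circ}}\nu(\xo)\,w^{\xo}$. The densities along the two paths do not depend on $\xo$. So, by Eq.~\ref{eq:marginal}, the left-hand side of Eq.~\ref{eq:mass} for $\tilde w$ is at most $\pi(b)$ times
\[
\int_0^T\big(y'(\tau)+a\,y(T)\gamma_2\big)e^{\kappa(\tau+h)}\,d\tau\le\Gamma(a)+Te^{1-T},
\qquad \Gamma(a):=a\int_0^1u^{a-1}(1-u)^{a-1}\,du .
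\]
Here we substituted $u=e^{-(\tau+h)}$ and used $\kappa=1-a$. Multiplying the last integrand by $u+(1-u)$ and using symmetry,
\[
\Gamma(a)=2a\int_0^1u^{a}(1-u)^{a-1}\,du<2a\int_0^1(1-u)^{a-1}\,du=2 .
\]
By continuity, $\Gamma^*:=\max_{a\in[a_0,1]}\Gamma(a)<2$.

The measure $w=\tilde w/(\Gamma^*+Te^{1-T})$ is thus admissible. By Eqs.~\ref{eq:targets} and~\ref{eq:value},
\[
\int\ell\,dw\ \ge\ a\cdot\frac{W^*-h\big(W^*/\pi_{\min}+|X|M\big)-\varepsilon_T}{\Gamma^*+Te^{1-T}} .
\]
The fraction depends only on the market and on $T$, and not on $(a,\kappa,\lambda)$. As $T\to\infty$, it tends to $W^*/\Gamma^*>W^*/2$. We choose $T$ at the outset so that it exceeds $W^*/2$. This contradicts Eq.~\ref{eq:dual}, so Eq.~\ref{eq:system} has a solution. \qed

\subsection{Proof of Corollary~\ref{cor:bb}}

Run the auction of Theorem~\ref{thm:main} in both markets at the same time, with independent randomness. In addition, charge each user the platform's realized deficit in the other market, where a profit counts as a negative deficit. All payments then sum to zero.

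A user's behavior does not affect her additional charge, and its expectation given her type is at most zero. She therefore remains truthful, obedient and willing to participate. The providers' payments are unchanged, and neither market gives them information about the state in the other, so Proposition~\ref{prop:providers} still applies. Transfers do not affect welfare. \qed

\end{document}
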